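\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathcal{K}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\down}{{\downarrow}}
\newcommand{\lintop}{\textsf{lin-top}}

\title{A Polynomial--Exponential Dichotomy for DNNFs\\ Expressing Universal First-Order Sentences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix a universal first-order sentence over a finite relational vocabulary, with equality and with relations of any arity. We prove that its models on $n$ elements either have DNNF circuits of size $n^{O(1)}$ or need DNNF circuits of size $2^{\Omega(n)}$. We characterize both cases, and we show that it is decidable which one applies. The dichotomy fails for $\exists^*\forall^*$ sentences. We also show that top-$k$ rankings have no DNNF circuits of size $f(k)\cdot n^{o(k)}$, which answers a question of De Haan.
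\end{abstract}

\section{Introduction}

This paper asks which conditions on relations can be expressed compactly by circuits in \emph{Decomposable Negation Normal Form (DNNF)} \cite{DM02}. De Haan \cite{DeHaanLin} showed that the linear orders on $n$ candidates need DNNF circuits of size $2^{\Theta(n)}$. Being a linear order is one example of a condition stated by a \emph{universal sentence}, that is, a sentence $\forall x_1\dots\forall x_k\,\psi$ with $\psi$ quantifier-free. We answer the question for all such sentences over finite relational vocabularies. If the sentence has a certain finite \emph{obstruction}, which generalizes the Condorcet cycle, then it needs size $2^{\Omega(n)}$. Otherwise its models can be assembled by four simple operations, which give DNNF formulas of polynomial size and constant depth. An algorithm can tell the two cases apart.

One motivation comes from judgment aggregation. When the integrity constraint is a DNNF circuit, outcomes of the Kemeny and Slater procedures can be computed in polynomial time \cite{DeHaanJA}. The usual rationality conditions, such as transitivity, completeness and asymmetry, are universal sentences. Our result determines for which constraints of this form the approach is efficient. It also shows that, among all classes of acyclic preferences closed under removing candidates, polynomial size is possible exactly when a bounded number of candidates suffices to meet every comparison.

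The closest earlier results concern database queries. The negation of a union of conjunctive queries is a universal sentence in which every relation occurs only negatively. Jha and Suciu \cite{JS13} characterized the unions of conjunctive queries with small OBDDs. Their lower bound was extended to structured deterministic DNNFs by Bova and Szeider \cite{BS17}. Lower bounds for query lineages are also known for decision-DNNFs \cite{BLRS13} and, recently, for deterministic DNNFs \cite{Lineages26}. Meng et al.\ \cite{Meng26} study the compilation of two-variable sentences. Berkholz, Mengel and Wilhelm \cite{BMW24} classify constraint languages over a fixed finite domain, where the instance varies. Our result goes beyond this work in two ways: (A)~it is a full classification for unrestricted DNNF circuits, which need be neither deterministic nor structured, and (B)~it allows all universal sentences, with negation, equality and any number of variables. Its form is analogous to Riis's gap theorem for tree resolution \cite{Riis01}.

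Several ingredients have precedents. The lower bound uses rectangle covers \cite{BCMS16} and generalizes the triangle argument of \cite{DeHaanLin}. Our roots and our four operations are versions of the separator variables and rules of lifted inference \cite{DS12,VdB11}. Our induction names constants until a symbol of top arity can be removed, much as in \cite{Draisma19}. The main work is to show that the four operations suffice whenever there is no obstruction.

\section{Preliminaries}

\subsection{Boolean Functions Expressing Classes of Structures}

A \emph{vocabulary} $\sigma$ is a finite set of relation symbols, possibly nullary. An \emph{atom} is an expression $R(u_1,\dots,u_r)$ with pairwise distinct arguments. Repeated arguments are handled by giving each equality type its own symbol, which only renames the atoms. A \emph{structure} has a possibly empty domain and gives a truth value to every atom over it. Substructures are always induced.

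Throughout, a \emph{class} is a class of finite $\sigma$-structures that is closed under isomorphism and substructures. For a class $\K$, let $\K_n$ be the Boolean function whose inputs are the atoms over $[n]$ and whose models are the members of $\K$ with domain $[n]$. Let $\K^{(k)}$ consist of the finite structures whose substructures with at most $k$ elements all belong to $\K$. We call $\K$ \emph{universal} if $\K=\K^{(k)}$ for some $k$. On nonempty domains, these are exactly the classes defined by universal sentences.

A \emph{reduct} of a class is obtained by deleting some symbols from all its members. An \emph{expansion} of a structure interprets additional symbols on the same domain.

For a finite set $C$, the vocabulary $\sigma[C]$ has a symbol for every way of filling zero or more positions of a symbol of $\sigma$ with distinct elements of $C$. A $\sigma$-structure on $C\sqcup N$ is then the same thing as a $\sigma[C]$-structure on $N$. Reading members of $\K$ in this way gives a class $\K[C]$. For a structure $D$ with domain $C$, the subclass $\K[D]\subseteq\K[C]$ consists of the members that extend $D$; it is obtained by fixing the nullary atoms. Naming constants and fixing nullary atoms both preserve universality.

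\subsection{DNNF Circuits and Rectangles}

A \emph{DNNF circuit} has $\wedge$-gates and $\vee$-gates, and its leaves are literals, $\top$ or $\bot$. The children of any $\wedge$-gate must have pairwise disjoint sets of inputs below them. We write $\Var(g)$ for the set of inputs below $g$. Size is the number of edges. Fixing inputs does not increase the size. Neither does quantifying inputs existentially, which amounts to replacing their literals by $\top$ \cite{Darwiche01}.

A DNNF circuit over an input set $X$ is \emph{normal} if its $\wedge$-gates are binary, all children of any $\vee$-gate have the same inputs, and the output gate has input set $X$. Normalizing multiplies the size by $O(|X|)$, by the usual smoothing construction \cite{DM02}. A \emph{proof tree} of a model starts at the output gate, follows one child of each $\vee$-gate and both children of each $\wedge$-gate, and ends in true leaves.

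A set $Z$ of assignments is a \emph{rectangle} with partition $(X_1,X_2)$ if, for any two members of $Z$, the assignment that follows the first on $X_1$ and the second on $X_2$ is in $Z$. In a normal circuit, the models having a proof tree through a gate $g$ form a rectangle $Z_g$ with partition $(\Var(g),X\setminus\Var(g))$ \cite{BCMS16}. Indeed, the subtree below $g$ can be exchanged between two such trees.

\subsection{Obstructions}

Fix a countably infinite set $V$ of \emph{variables}, disjoint from all domains. Elements of domains are called \emph{constants}. A \emph{pattern} is a finite set of literals whose arguments are variables or constants. A \emph{copy} of a pattern or atom is its image under a permutation of $V$. For a set $S$ of patterns, $\Gamma(S)$ is the graph in which two distinct atoms are adjacent if they occur, with either sign, in a common pattern of $S$.

Let $\K$ be a class, and let $D$ be a finite structure containing the constants of a pattern $F$. We call $F$ \emph{consistent with $D$} if it is true in some member of $\K$ that extends $D$, with the variables mapped to distinct elements outside $D$.

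\begin{definition}
An \emph{obstruction} for $\K$ consists of a finite structure $D$ and a finite nonempty set $\F$ of patterns with constants in $D$, such that:
\begin{itemize}
\item[(O1)] no pattern in $\F$ is consistent with $D$;
\item[(O2)] every finite union of variable-disjoint copies of proper subsets of patterns in $\F$ is consistent with $D$;
\item[(O3)] the atoms of $\F$ are connected in $\Gamma(\F)$, each of them contains a variable, and no variable occurs in all of them.
\end{itemize}
\end{definition}

\begin{example}
Let $D$ be empty. The single pattern $\{x\prec y,\ y\prec z,\ z\prec x\}$ is an obstruction for linear orders and for partial orders. The pattern $\{Rxy,Ryz,\neg Rxz\}$ is one for equivalence relations. For partial injections, take $\{Rxy,Rxz\}$ together with $\{Rxz,Rwz\}$.
\end{example}

\subsection{Tame Classes}

A class is \emph{basic} if its members have bounded size or its vocabulary has only nullary symbols. We combine classes by four operations.

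\begin{itemize}
\item \emph{Union} of two classes over the same vocabulary.
\item \emph{Product.} For classes over disjoint vocabularies, $\K'\times\K''$ consists of the structures whose two reducts belong to $\K'$ and $\K''$.
\item \emph{Block product.} Let each symbol of a vocabulary $\tau$ have $b\ge1$ marked positions. The \emph{key} of an atom is the set of its marked arguments. Identify $b$ elements of a $\tau$-structure with a fixed set $B$ of $b$ constants. The atoms with key $B$ then form a structure on the other elements, over a subset of $\tau[B]$. We call it a \emph{link}. For a class $\LL$ of links that is invariant under permutations of $B$, the class $\Pi\LL$ consists of the $\tau$-structures whose links all belong to $\LL$.
\item \emph{Releasing constants.} For a class $\B$ over $\sigma[C]$, read its members as $\sigma$-structures. The class $\down\B$ consists of their substructures, up to isomorphism.
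\end{itemize}

\begin{definition}
A class is \emph{tame} if it is obtained from basic classes by finitely many of these operations.
\end{definition}

For example, partial functions form a block product in which $Rxy$ has key $\{x\}$. Each link is a set with at most one element, and that class is obtained by releasing one constant.

\section{The Result}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $\K$ be the class defined by a universal first-order sentence over a finite relational vocabulary. Exactly one of the following holds.
\begin{enumerate}
\item $\K$ is tame, and $\K_n$ has constant-depth DNNF formulas that can be constructed in time $n^{O(1)}$.
\item $\K$ has an obstruction, and there is $c>0$ such that, for all large $n$, every DNNF circuit for $\K_n$ has size at least $2^{cn}$.
\end{enumerate}
Given the sentence, it is decidable which case holds.
\end{theorem}

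We first prove the two size bounds. We then show that a universal class without an obstruction is tame. For this we give each atom a \emph{root} inside an infinite structure (Section~\ref{sec:roots}), prove that inconsistency has bounded witnesses (Section~\ref{sec:forget}), and show that finitely many constants suffice to turn roots into keys (Section~\ref{sec:split}).

\subsection{The Two Size Bounds}

\begin{lemma}\label{lem:invariant}
Let $S$ be a set of patterns closed under copies. Let $B$ be the set of variables common to all atoms of a component of $\Gamma(S)$. Every permutation of $V$ that fixes $B$ pointwise preserves this component.
\end{lemma}
\begin{proof}
Atoms have finitely many variables, so it suffices to treat a transposition $(u\,v)$ with $u,v\notin B$. Choose an atom of the component without $u$, an atom of the component without $v$, and a new variable $w$. Each of $(u\,w)$ and $(v\,w)$ fixes an atom of the component and hence preserves the component. So does $(u\,v)=(u\,w)(v\,w)(u\,w)$.
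\end{proof}

\begin{lemma}\label{lem:lower}
If a class $\K$, universal or not, has an obstruction, then DNNF circuits for $\K_n$ have size $2^{\Omega(n)}$.
\end{lemma}
\begin{proof}
Let $(D,\F)$ be an obstruction, and let $\alpha$ be an atom of $\F$. Apply Lemma~\ref{lem:invariant} to the copies of patterns in $\F$. By (O3), $\alpha$ is connected to a variable-disjoint copy $\alpha'$ of itself. So there are copies $F_1,\dots,F_L$ of patterns in $\F$ such that $\alpha$ occurs in $F_1$, $\alpha'$ occurs in $F_L$, and consecutive patterns share an atom. Let $Y$ be the set of their variables, and put $q=|Y|$. Call a pair $(t,G)$ with $\emptyset\ne G\subsetneq F_t$ a \emph{piece}. Let $h$ be the number of pieces, and put $\delta=1/(6h)$.

Let $n$ be large and write $[n]=\dom D\sqcup N$. A \emph{placement} is an injection $p:Y\to N$. Let $X_0$ be the set of all atoms $p(\alpha)$. Take a normal circuit for $\K_n$. Call a gate \emph{balanced} if it has between one third and two thirds of $X_0$ below it. Every proof tree contains a balanced gate: descend from the output, always to a child with the most inputs in $X_0$, until at most two thirds remain.

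Fix a balanced gate $g$. Two independent uniform atoms of $X_0$ lie on different sides of its partition with probability at least $4/9$. They share an element of $N$ with probability $O(1/n)$. Hence $p(\alpha)$ and $p(\alpha')$ lie on different sides for at least a third of the placements $p$. For each such $p$, some $p(F_t)$ has atoms on both sides. So there is a piece $(t,G)$ such that, for at least a $2\delta$ fraction of the placements, $p(G)$ lies on the first side and $p(F_t\setminus G)$ on the second.

Let $Z$ consist of the members of $Z_g$ that extend $D$. For a placement as above, $Z$ cannot contain both a model of $p(G)$ and a model of $p(F_t\setminus G)$. Mixing them would contradict (O1). Therefore there are a piece $(t,G)$ and a set $Q$ containing at least a $\delta$ fraction of the placements such that
\begin{equation}\label{eq:miss}
\text{no member of $Z$ satisfies $p(G)$ for any $p\in Q$.}
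\end{equation}

Put $m=\lfloor\delta|N|/(2q^2)\rfloor$, so that $hmq\le|N|$. There is a model $A$ of $\K_n$ that extends $D$ and has, for every piece, $m$ placements with disjoint images under which the piece is true. Indeed, (O2) gives arbitrarily large members with $m$ disjoint copies of every piece, and we pass to a substructure with $n$ elements. The model $A$ does not depend on $g$.

Let $\pi$ be a uniformly random permutation of $N$, and let $p_1,\dots,p_m$ be the placements for the piece in \eqref{eq:miss}. Given $\pi p_1,\dots,\pi p_{i-1}$, the placement $\pi p_i$ is uniform among those that avoid the earlier images. At most a fraction $mq^2/|N|\le\delta/2$ of all placements meet these images. So $\pi p_i\in Q$ with conditional probability at least $\delta/2$. By \eqref{eq:miss},
\[ \Pr[\pi A\in Z_g]\le(1-\delta/2)^m. \]
Every $\pi A$ belongs to $Z_g$ for some balanced $g$. Thus there are at least $(1-\delta/2)^{-m}=2^{\Omega(n)}$ gates. Normalization cost only a polynomial factor.
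\end{proof}

A \emph{partial structure} gives truth values to some of the atoms over a finite domain. It is \emph{completable} if it extends to a member of the class on the same domain. A class has \emph{width} at most $w$ if every non-completable partial structure has a non-completable restriction to at most $w$ elements. In that case $\K=\K^{(w)}$.

\begin{lemma}\label{lem:upper}
If $\K$ is tame, then $\K_n$ has constant-depth DNNF formulas constructible in time $n^{O(1)}$. Moreover, $\K$ has bounded width, and a bound can be computed from an expression for $\K$.
\end{lemma}
\begin{proof}
We use induction on the expression. A basic class of bounded size is a finite list of structures. A class over a nullary vocabulary is described by a size bound, possibly infinite, for each allowed truth assignment. Both claims are immediate in these cases.

A union is a disjunction, and the two widths add. A product is a decomposable conjunction, and its width is at most the larger of the two. A block product is a conjunction over all $b$-element keys. It is decomposable because every atom has one key, and the width grows by at most $b$.

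Consider $\down\B$, where $\B$ is a class over $\sigma[C]$ of width at most $w$. For a partial $\sigma$-structure $P$ and a partial injection $g$ from its domain to $C$, let $P_g$ be the partial $\sigma[C]$-structure obtained by renaming elements according to $g$. Atoms that mention an element of $C$ outside the image of $g$ are left unassigned. Then $P$ is completable in $\down\B$ if and only if some $P_g$ is completable in $\B$. So we obtain a formula by taking a disjunction over the $O(n^{|C|})$ maps $g$ and existentially quantifying the unassigned atoms.

For the width, suppose that no $P_g$ is completable. For each $g$ choose a set $N_g$ of at most $w$ elements outside $\dom g$ on which $P_g$ is non-completable. Form a tree whose root is the empty map, and in which the children of $g$ are its injective extensions to one element of $N_g$. It has depth at most $|C|$ and degree at most $w|C|$. Let $P'$ be the restriction of $P$ to the union of the sets $N_g$ in the tree. Given any partial injection $g'$ on the domain of $P'$, take a maximal $g\subseteq g'$ in the tree. Then $N_g$ avoids $\dom g'$, and $P'_{g'}$ contains the restriction of $P_g$ to $N_g$. So $P'$ is non-completable, and its size is bounded in terms of $w$ and $|C|$.
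\end{proof}

\subsection{Roots}\label{sec:roots}

\begin{lemma}\label{lem:inherit}
Having no obstruction is preserved by naming constants, by fixing nullary atoms, and by taking reducts.
\end{lemma}
\begin{proof}
An obstruction $(D,\F)$ for $\K[C]$ is one for $\K$ once $C$ is regarded as part of $D$. An obstruction for a subclass with fixed nullary atoms is one for $\K$, because $D$ already fixes these atoms. Let $(D,\F)$ be an obstruction for a reduct. Every expansion of $D$ satisfies (O1) for $\K$. For each $m$, some expansion is consistent with $m$ disjoint copies of all the proper subsets in (O2). One of the finitely many expansions works for infinitely many $m$, and it satisfies (O2).
\end{proof}

A \emph{$\K$-structure} is a countably infinite structure whose finite substructures all belong to $\K$. Let $M$ be one, and consider patterns with constants in $M$. A pattern is \emph{frequent} if, for every finite $C\subseteq M$, it can be made true by mapping its variables injectively outside $C$. Otherwise it is \emph{rare}. It is \emph{minimal} if it is rare and all its proper subsets are frequent. A frequent pattern is consistent with every finite substructure of $M$ containing its constants. We call $M$ \emph{closed} if the converse also holds.

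Every $\K$-structure has a closed extension, by the usual construction of existentially closed models \cite{Hodges93}. Namely, build a chain of $\K$-structures in which every pattern that arises is treated infinitely often. Treating $F$ means adding new elements that make $F$ true, if this is possible. If $F$ is consistent with all the relevant finite substructures of the union, then by compactness every attempt succeeds. So $F$ is frequent.

Let $M$ be closed, and let $\Gamma$ be the graph of the set of all minimal patterns. The \emph{root} $\rho(\alpha)$ of an atom $\alpha$ is the set of variables common to all atoms in its component of $\Gamma$. Roots commute with permutations of $V$. A minimal pattern with at least two literals has no variable-free literal: a true one could be deleted, and a false one is rare by itself. Hence atoms without variables are isolated in $\Gamma$.

\begin{lemma}\label{lem:root}
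If $\K$ has no obstruction and $M$ is a closed $\K$-structure, then every atom containing a variable has a nonempty root.
\end{lemma}
\begin{proof}
Suppose that $\rho(\alpha)=\emptyset$. For each variable of $\alpha$, take a path from $\alpha$ to an atom without that variable. Let $\F$ consist of minimal patterns witnessing the edges of these paths. Then (O3) holds. Since $M$ is closed, some finite substructure $D$ satisfies (O1). Proper subsets of minimal patterns are frequent, so (O2) holds inside $M$.
\end{proof}

The graph $\Gamma$ may depend on infinitely many constants, so we approximate it. Fix a closed $\K$-structure $M$ and a number $k$. A pattern is \emph{forbidden} if it lists all true literals of a structure outside $\K$ with at most $k$ elements, these being named by distinct variables or constants.

We define finite substructures $D_0\subseteq D_1\subseteq\cdots$ with union $M$, and sets $S_m$ of patterns with constants in $D_m$. Each $S_m$ is closed under copies, and its patterns have at most $k$ variables. We maintain two properties.
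\begin{itemize}
\item[(S1)] No pattern of $S_m$ is consistent with $D_m$.
\item[(S2)] Every forbidden pattern with constants in $D_m$ contains a pattern of $S_m$.
\end{itemize}
Let $D_0$ have $k$ elements, and let $S_0$ consist of the forbidden patterns with constants in $D_0$. Suppose that $D_m$ and $S_m$ are defined. Up to copies, $S_m$ is finite, and its patterns are rare by (S1). For a representative $F$ of each, choose a minimal pattern $F'\subseteq F$. Choose $D_{m+1}\supseteq D_m$ so that it contains the $m$th element of $M$ and no $F'$ is consistent with it. Let $S_{m+1}$ consist of:
\begin{itemize}
\item[(a)] all copies of the patterns $F'$;
\item[(b)] all patterns obtained from a pattern of $S_m$ by replacing one or more variables by distinct elements of $D_{m+1}\setminus D_m$.
\end{itemize}
Property (S1) is preserved. For (S2), write $F|_j$ for the result of replacing the constants of $F$ outside $D_j$ by distinct new variables. If $H$ is forbidden and has constants in $D_{m+1}$, then $H|_m$ contains some $F\in S_m$. Restoring the constants either turns $F$ into a pattern of type (b), or leaves $F$ unchanged, in which case it contains a pattern of type (a).

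Two further properties hold for every $F\in S_m$.
\begin{itemize}
\item[(S3)] If $j\le m$, then $F|_j$ is contained in a pattern of $S_j$.
\item[(S4)] If $j+k<m$, then $F|_i$ is contained in a minimal pattern for some $i$ with $j\le i\le j+k$.
\end{itemize}
To see this, trace $F=F_m$ back through the patterns $F_i\in S_i$ from which it arose. Up to copies, $F_{i+1}|_i\subseteq F_i$, which gives (S3). A step of type (b) lowers the number of variables, and no step raises it. So one of the $k+1$ steps from $F_i$ to $F_{i+1}$, for $j\le i\le j+k$, has type (a). Then $F_{i+1}$ is minimal and has its constants in $D_i$. Since $F|_{i+1}\subseteq F_{i+1}$, we have $F|_i=F|_{i+1}$, and (S4) follows.

\subsection{Forgetting Symbols}\label{sec:forget}

The next lemma is stated for arbitrary classes, because its induction passes through reducts that are not yet known to be universal.

\begin{lemma}\label{lem:expand}
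Let $\K$ have no obstruction, and let $\K^-$ be a reduct of $\K$. For every $k$ there is $k'$ such that every member of $(\K^-)^{(k')}$ has an expansion in $\K^{(k)}$. In particular, if $\K$ is universal, then so is $\K^-$.
\end{lemma}
\begin{proof}
We use induction on the largest arity $s$ of a deleted symbol, for all vocabularies and classes at once. By Lemma~\ref{lem:inherit} we can delete symbols one at a time. So suppose that one symbol $R$ of arity $s$ is deleted.

If $s=0$, take $k'=2k$. If both expansions had a substructure outside $\K$ with at most $k$ elements, then the union of these two sets would have no expansion in $\K$.

Let $s\ge1$, and suppose that for every $n$ some $G_n\in(\K^-)^{(n)}$ has no expansion in $\K^{(k)}$. Then $G_n$ has more than $n$ elements. By compactness, there is a countably infinite structure $G$ satisfying every first-order sentence that holds in all but finitely many $G_n$. The finite substructures of $G$ belong to $\K^-$. By K\H{o}nig's lemma, $G$ has an expansion that is a $\K$-structure. Extend this expansion to a closed $\K$-structure $M$, and put $D=D_{k+1}$ and $S=S_{k+1}$.

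By Lemma~\ref{lem:root}, the root of a constant-free $R$-atom consists of its variables in a fixed set of $b\ge1$ positions. Use these positions to define keys. By (S4) with $j=0$,
\begin{equation}\label{eq:key}
\text{all constant-free $R$-atoms in a pattern of $S$ have the same key.}
\end{equation}

Let $C=\dom D\cap\dom G$, and let $\B$ be the reduct of $\K[D]$ to $\sigma[C]$. In $\sigma[C]$, the symbol $R$ gives rise to $R$ itself and to symbols of smaller arity. Define three classes:
\begin{itemize}
\item $\B_1$ is obtained from $\B$ by deleting $R$ itself.
\item $\B_2$ is obtained from $\B_1$ by also deleting the smaller symbols arising from $R$.
\item For a set $B$ of $b$ new constants, $\B_0$ is the reduct of $\B[B]$ that keeps the symbols of $\B_1[B]$ and, of the remaining atoms, just those with key $B$.
\end{itemize}
None of these classes has an obstruction. Passing from $\B_0$ to $\B_1[B]$ deletes symbols of arity $s-b$. Passing from $\B_1$ to $\B_2$ deletes symbols of arity less than $s$. By induction there are $k_1\ge k$ and $k_2$ such that members of $\B_1[B]^{(k_1)}$ have expansions in $\B_0^{(k)}$, and members of $\B_2^{(k_2)}$ have expansions in $\B_1^{(k_1+b)}$.

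When $G$ is read over $C$, its finite substructures belong to $\B_2$. The following statement is therefore true in $G$: one can name distinct elements by $C$ so that all substructures with at most $k_2$ further elements belong to $\B_2$. It is first-order, so it also holds in some $G_n$. Read this $G_n$ over $C$ and expand it to a member of $\B_1^{(k_1+b)}$. Then, separately for every set $B$ of $b$ elements outside $C$, choose values for the $R$-atoms with key $B$ that give a member of $\B_0^{(k)}$. These choices concern disjoint sets of atoms. Together they give a $\sigma$-expansion $A$ of $G_n$.

Since $A\notin\K^{(k)}$, some forbidden pattern with constants in $C$ is true in $A$. By (S2), so is some $F\in S$ with constants in $C$. By \eqref{eq:key}, this occurrence of $F$ uses at most one of the separate choices. It involves at most $k$ elements outside $C$, so $F$ is true in a member of $\B$. This contradicts (S1).

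Finally, if $\K=\K^{(k)}$, then the statement just proved gives $\K^-=(\K^-)^{(k')}$.
\end{proof}

\begin{corollary}\label{cor:bounded}
Let $\K$ be universal and have no obstruction. If a pattern $F$ is inconsistent with a finite structure $D$, then it is inconsistent with a substructure of $D$ of bounded size that contains its constants. The bound depends only on $\K$ and on $F$ up to renaming variables and constants.
\end{corollary}
\begin{proof}
Let $C$ be the set of constants of $F$. Name both the constants and the variables of $F$ as constants, and fix the literals of $F$, which are now nullary. The resulting class is universal and has no obstruction. Its reduct to $\sigma[C]$ consists exactly of the structures with which $F$ is consistent. This reduct is universal by Lemma~\ref{lem:expand}.
\end{proof}

\subsection{Splitting Off a Block Product}\label{sec:split}

In this subsection, $\K=\K^{(k)}$ has no obstruction, $M$ is a closed $\K$-structure, and $D_m,S_m$ are as in Section~\ref{sec:roots}.

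A sequence of tuples $\bar d_m$ of distinct constants \emph{escapes} if every element of $M$ occurs in only finitely many of them. Every sequence of tuples of a fixed length has a subsequence on which each coordinate is fixed or escapes. We write $F[\bar d_m/\bar y]$ for the substitution of $\bar d_m$ for the variables $\bar y$. The definition of frequent patterns gives the following.
\begin{itemize}
\item[(L)] If $\bar d_m$ escapes and $F[\bar d_m/\bar y]$ is frequent for infinitely many $m$, then $F$ is frequent.
\end{itemize}

\begin{lemma}\label{lem:stable}
Let $\alpha$ be an atom containing a variable, let $\bar y$ be disjoint from $\rho(\alpha)$, and let $\bar d_m$ escape. Then $\rho(\alpha[\bar d_m/\bar y])=\rho(\alpha)$ for all large $m$.
\end{lemma}
\begin{proof}
Put $B=\rho(\alpha)$, which is nonempty. We first claim that if $G$ is a frequent pattern whose atoms all have root $B$, then $G_m=G[\bar d_m/\bar y]$ is frequent for all large $m$.

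Otherwise, pass to a subsequence on which $G_m$ is rare. By closedness and Corollary~\ref{cor:bounded}, $G_m$ is inconsistent with a substructure $E_m$ of $M$ of bounded size. Let $H_m$ be the set of literals true in $E_m$. On a further subsequence, $H_m=H[\bar d_m\bar e_m/\bar y\bar z]$ for a fixed pattern $H$, where $\bar e_m$ escapes and $\bar z$ consists of new variables. The pattern $H$ has no variable in $B$, and it is frequent by (L). The pattern $G\cup H$ is rare, since an occurrence of it in the infinite structure $M$ would show, after renaming elements, that $G_m$ is consistent with $E_m$. A minimal subset of $G\cup H$ is contained in neither $G$ nor $H$. So some atom of $H$ lies in the component of an atom of $G$. That atom must contain $B$, a contradiction. This proves the claim.

Now let $\alpha'$ be a copy of $\alpha$ in which the variables $\bar y$ are replaced by new ones. By Lemma~\ref{lem:invariant}, a path in $\Gamma$ joins $\alpha$ to $\alpha'$. Take finitely many minimal patterns witnessing this path, and substitute $\bar d_m$ for $\bar y$ in them. For large $m$ they stay rare by (L), and their proper subsets stay frequent by the claim. So they stay minimal. The substitution does not change $\alpha'$. Hence $\alpha[\bar d_m/\bar y]$ lies in the component of $\alpha'$, and thus of $\alpha$.
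\end{proof}

\begin{lemma}\label{lem:paths}
For every atom $\alpha$ and all large $m$, every atom in the component of $\alpha$ in $\Gamma(S_m)$ has root $\rho(\alpha)$.
\end{lemma}
\begin{proof}
Let $W$ be a set of variables. Call $(\alpha,W)$ \emph{bad} if, for infinitely many $m$, the graph $\Gamma(S_m)$ has a path from $\alpha$ to an atom $\beta_m$ such that all atoms on the path contain $W$, and $\beta_m$ has a neighbor $\beta'_m$ with $\rho(\beta'_m)\ne\rho(\beta_m)$. If the lemma fails for $\alpha$, then $(\alpha,\emptyset)$ is bad. Arities are bounded, so we can choose a bad pair $(\alpha,W)$ with $|W|$ as large as possible.

Rename the variables outside $\alpha$ and pass to a subsequence. We may then assume that
\[ \beta_m=\beta[\bar d_m/\bar y]\qquad\text{and}\qquad\beta'_m=\beta'[\bar d_m/\bar y] \]
for fixed distinct atoms $\beta,\beta'$. Here $\bar d_m$ escapes, and the variables $\bar y$ occur neither on the paths nor in $\beta'_m$.

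Choose $j$ such that $D_j$ contains the constants of $\alpha$, $\beta$ and $\beta'$. For large $m$, the tuple $\bar d_m$ avoids $D_{j+k}$. By (S4), $\beta$ and $\beta'$ then occur in a common minimal pattern. So they contain variables and have the same root. If this root were disjoint from $\bar y$, then Lemma~\ref{lem:stable} would give $\rho(\beta_m)=\rho(\beta'_m)$ for large $m$. Hence $\rho(\beta)$ contains a variable $y$ from $\bar y$. This variable does not occur in $\alpha$, so $y\notin W$.

Let $i\ge j$ be arbitrary. Take $m\ge i$ in the subsequence such that $\bar d_m$ avoids $D_i$. Throughout the $m$th path, replace the constants outside $D_i$ by new variables, using $\bar y$ for $\bar d_m$. By (S3), this gives a path in $\Gamma(S_i)$ between $\alpha$ and $\beta$. All its atoms contain $W$. Traverse it starting at $\beta$. The root must change, because $y\in\rho(\beta)\setminus\rho(\alpha)$. Before the first change, all atoms contain $y$. Thus $(\beta,W\cup\{y\})$ is bad, contradicting the choice of $W$.
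\end{proof}

\begin{lemma}\label{lem:split}
Let $R\in\sigma$ have positive arity. There is a finite substructure $D$ of $M$ such that
\[ \K[D]=\K_0\times\Pi\LL, \]
where $R$ is one of the symbols of $\Pi\LL$, and both $\K_0$ and $\LL$ are universal and have no obstruction.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:paths} to a constant-free atom $\alpha=R(\bar x)$. Fix a large $m$, and put $D=D_m$ and $C=\dom D$. Let $\tau\subseteq\sigma[C]$ be the set of symbols of the atoms in the component of $\alpha$ in $\Gamma(S_m)$. In each of these symbols, mark the positions occupied by the root. This is well defined, because atoms with the same symbol of $\sigma[C]$ are copies of each other. Each symbol gets $b=|\rho(\alpha)|\ge1$ marked positions. Since $S_m$ is closed under copies, every pattern in $S_m$ either has no $\tau$-atom, or has only $\tau$-atoms, all with the same key.

Let $\K_0$ be the reduct of $\K[D]$ to $\sigma[C]\setminus\tau$. Let $\LL$ be the class of links of the $\tau$-reducts of members of $\K[D]$. It is a reduct of $\K[D][B]$, where $|B|=b$, and it is invariant under permutations of $B$. By Lemmas~\ref{lem:inherit} and~\ref{lem:expand}, both classes are universal and have no obstruction.

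Clearly $\K[D]\subseteq\K_0\times\Pi\LL$. Conversely, let $A$ belong to the product. Then $A$ extends $D$, because the nullary symbols are outside $\tau$. A pattern of $S_m$ that is true in $A$ is true either in its $\K_0$-part or in a single link. In both cases it would be true in a member of $\K[D]$, contrary to (S1). By (S2), the $\sigma$-structure $A$ therefore belongs to $\K^{(k)}=\K$.
\end{proof}

\subsection{Proof of the Dichotomy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, the size bounds hold and the two cases exclude each other. We show that a universal class $\K$ without an obstruction is tame. We use lexicographic induction on the largest arity $r$ and the number of symbols of arity $r$. If there is no symbol of positive arity, then $\K$ is basic. Otherwise choose a symbol $R$ of arity $r$.

Let $N$ be any $\K$-structure, and let $M$ be a closed extension of it. Lemma~\ref{lem:split} gives $D$ with $\K[D]=\K_0\times\Pi\LL$. Naming constants creates no new symbol of arity $r$. So $\K_0$ has fewer symbols of arity $r$ than $\K$, and $\LL$ has none. Both are tame by induction. Hence $\down\K[D]$ is a tame subclass of $\K$ that contains every finite substructure of $N$. By Lemma~\ref{lem:upper}, it is defined by a universal sentence $\psi_N$, and this sentence holds in $N$.

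Thus every countably infinite model of the sentence defining $\K$ satisfies some $\psi_N$. By compactness and the L\"owenheim--Skolem theorem, there are finitely many sentences $\psi_N$ and a number $n_0$ such that every member of $\K$ with more than $n_0$ elements satisfies one of them. The members with at most $n_0$ elements form a basic class. So $\K$ is a finite union of tame classes, and hence tame.

To decide which case holds, search in parallel for a tame expression for $\K=\K^{(k)}$ and for an obstruction. Exactly one exists, so it suffices to show that candidates can be checked.

For an expression, Lemma~\ref{lem:upper} lets us test membership and compute a width bound $w$. Equality with $\K$ can then be checked on structures with at most $\max(k,w)$ elements. The invariance required in block products can be checked in the same way.

For an obstruction, (O1) and (O3) are finite checks. For (O2), let $G$ be a variable-disjoint union of all the proper subsets concerned, and put $\ell=\max(k,r)$. Look for a member of $\K$ that consists of $D$ and a sequence of $\ell$ disjoint tuples satisfying $G$. Require that any two subsequences of equal length induce the same structure over $D$. If (O2) holds, such a member exists by Ramsey's theorem. Conversely, such a sequence can be stretched to any length, since an atom meets at most $r$ tuples. The result stays in $\K^{(k)}=\K$, since $k$ elements meet at most $k$ tuples. This gives (O2).
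\end{proof}

\subsection{Consequences and Limits}

Theorem~\ref{thm:main} and the width bound in Lemma~\ref{lem:upper} give a convenient criterion for hardness. For linear orders, long preference cycles satisfy it.

\begin{corollary}
Let $\K$ be universal. If the inclusion-minimal sets of literals inconsistent with $\K_n$ have unbounded size as $n$ varies, then DNNF circuits for $\K_n$ have size $2^{\Omega(n)}$.
\end{corollary}

For acyclic preferences the classification is explicit, and the class need not be universal.

\begin{proposition}
Let $\K$ be a class of acyclic binary relations $\prec$, closed under substructures. Suppose that there is $t$ such that, in every member, some set of at most $t$ elements meets all related pairs. Then $\K_n$ has DNNF circuits of size $n^{O(1)}$. If there is no such $t$, then it needs size $2^{\Omega(n)}$.
\end{proposition}
\begin{proof}
If $t$ exists, take a disjunction over the choice of $t$ elements and the relation among them. The other elements are pairwise unrelated, and each relates to the chosen ones in one of at most $3^t$ ways. Membership depends only on the number of elements of each kind. A read-once decision diagram of polynomial size can keep these counts, and it translates into a DNNF circuit.

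Otherwise, members contain arbitrarily many disjoint related pairs. By compactness, some closed $\K$-structure contains infinitely many. There the pattern $\{x\prec y\}$ is frequent, while $\{x\prec y,\ y\prec z,\ z\prec x\}$ is rare. A minimal subset of the latter has at least two literals. By symmetry, $x\prec y$ is adjacent in $\Gamma$ to $y\prec z$, which is in turn adjacent to $z\prec w$. So $\rho(x\prec y)=\emptyset$, and Lemmas~\ref{lem:root} and~\ref{lem:lower} apply.
\end{proof}

The function $\lintop_{n,k}$ of \cite{DeHaanLin} has inputs $x_{i,j}$ for distinct $i,j\in[n]$, where $n>k\ge1$. A model consists of a \emph{top set} $K$ of size $k$ and a linear order on $K$. The input $x_{i,j}$ is true if and only if $i\in K$ and either $j\notin K$ or $i$ precedes $j$. De Haan gave circuits of size $n^{O(k)}$ and asked whether $f(k)\cdot n^{o(k)}$ is possible. It is not.

\begin{proposition}
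Every DNNF circuit for $\lintop_{n,k}$ has size $\Omega\bigl(\binom{n-1}{k}/n^2\bigr)$, with an absolute implied constant.
\end{proposition}
\begin{proof}
Take a normal circuit. For each $k$-set $K\subseteq[n-1]$, fix a model $A_K$ with top set $K$. For a gate $g$, let $I=\{i:x_{i,n}\in\Var(g)\}$ and $J=[n-1]\setminus I$.

Suppose that $A_K,A_{K'}\in Z_g$. In both mixtures of these models all $x_{n,i}$ are false, so the top set is $\{i:x_{i,n}=1\}$. The two top sets are thus $(K\cap I)\cup(K'\cap J)$ and $(K'\cap I)\cup(K\cap J)$. Both have size $k$, so $|K\cap I|=|K'\cap I|$ and $|K\cap J|=|K'\cap J|$. If $K$ and $K'$ differ on both $I$ and $J$, we can therefore choose $i\in(K\setminus K')\cap I$ and $j\in(K'\setminus K)\cap J$. Each of $A_K$ and $A_{K'}$ makes exactly one of $x_{i,j},x_{j,i}$ true. The first mixture makes one true and the second makes none true. This is impossible, because mixing preserves the total.

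So any two sets $K$ with $A_K\in Z_g$ agree on $I$ or on $J$. It follows that all of them agree on $I$, or all of them agree on $J$. We say that $g$ fixes the inside or the outside, respectively. The output gate fixes the outside, and every leaf fixes the inside. In a proof tree of $A_K$, take a deepest gate that fixes the outside. Its children in the tree fix the inside. So $K$ is determined by this gate together with, for an $\vee$-gate, the chosen edge. The normal circuit thus has at least $\binom{n-1}{k}$ gates and edges in total. Normalization cost a factor $O(n^2)$.
\end{proof}

Finally, the restriction to universal sentences cannot be dropped.

\begin{proposition}
There is an $\exists^*\forall^*$ sentence whose models on $[n]$ have minimum DNNF size between $2^{\Omega(\sqrt n)}$ and $2^{O(\sqrt n\log n)}$.
\end{proposition}
\begin{proof}
Take a unary symbol $U$, a ternary symbol $T$ and a binary symbol $\prec$. Let $\theta$ say that every pair $(x,y)\in U^2$ has some $z$ with $T(x,y,z)$, and that no $z$ serves two pairs. The sentence is: $\neg\theta$, or $\prec$ linearly orders $U$. It can be written in $\exists^*\forall^*$ form.

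On $[n]$, the sentence $\neg\theta$ has a DNF of polynomial size, and $\theta$ implies $|U|\le\sqrt n$. For the upper bound, take the disjunction of this DNF with one circuit for each set $U$ of size at most $\sqrt n$. That circuit checks $U$ and the linear order, and has size $n^{O(1)}2^{O(|U|)}$ by \cite{DeHaanLin}. For the lower bound, fix $U$ and $T$ so that $\theta$ holds and $|U|=\lfloor\sqrt n\rfloor$. What remains expresses the linear orders on $U$, and Lemma~\ref{lem:lower} applies.
\end{proof}

\section{Conclusion \& Future Research}

We have classified the universal relational sentences by the size of their DNNF circuits. Each has either a finite obstruction, which forces size $2^{\Omega(n)}$, or a tame expression, which gives polynomial size.

Three questions remain. First, our decision procedure relies on compactness, and we have no explicit bound on its running time. Second, our circuits for tame classes need not be deterministic, so we do not determine which of these classes have small deterministic DNNF circuits. Third, the exponential case could be divided further. One would like to know which universal sentences share the size $2^{\Theta(n)}$ of linear orders, and which larger growth rates occur.

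\end{document}
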